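# Optimal Guarantees for Predictive Approaches to Pricing from Observational Data

Claude

*Autonomous unpublished manuscript*

A seller who regresses historical demand on historical price, and then maximizes predicted profit, optimizes the wrong objective whenever the data are confounded. Bertsimas and Kallus showed that, for one product with linear demand and confounding error at most a fraction $\gamma$ of the market, this practice still earns a fraction $1-4\gamma-4\gamma^{3/2}-\gamma^2$ of optimal profit. We give two closed-form corrections of the predictive price that improve on this bound, for all concave demand systems and any number of products. The first does not use $\gamma$. It earns $(1-3\gamma)/(1+\gamma)$ with one product and $(1-\gamma)(1-3\gamma)$ with several, and both values are exactly optimal among rules that lose nothing on unconfounded data. The second divides the predictive markups by $1+\gamma$. It earns $((1-\gamma)/(1+\gamma))^2$, which is exactly the best guarantee independent of the number of products. We also find the optimal first-order loss for each fixed number of products, and for a single product with $\rho$-concave demand. For log-concave demand this loss is $e\gamma$ when $\gamma$ is known and $2e\gamma$ when it is not.

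## 1. Introduction

Sales records are plentiful, but the prices in them were seldom set at random. Discounts coincide with advertising, and quoted rates depend on customer traits that also drive acceptance. Econometric remedies call for instruments or controls (Berry et al. 1995), which transactional data often lack. The seller is then left with a prediction of demand given price and must decide how to act on it.

To state the problem, consider $d$ products and measure prices net of cost, so that a decision is a vector of markups $z\in\mathcal Z=[0,\infty)^d$. Let $Y(z)$ be the demand vector that setting $z$ would cause, and let $y(z)=\mathbb E[Y(z)]$. The seller wants
$$z^\star\in\arg\max_{z\in\mathcal Z}\{R(z):=z^\top y(z)\},\qquad R^\star=R(z^\star). \tag{1}$$
Observations of $Z$ and $Y=Y(Z)$ reveal only $\tilde y(z)=\mathbb E[Y\mid Z=z]$. The predictive approach chooses
$$\tilde z\in\arg\max_{z\in\mathcal Z}\{\tilde R(z):=z^\top\tilde y(z)\}. \tag{2}$$
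Theorem 2 of Bertsimas and Kallus (2016) states that if $d=1$, $y$ is linear and decreasing, and $|\tilde y-y|\le\gamma\,y(0)$, then
$$R(\tilde z)/R^\star\ \ge\ 1-4\gamma-4\gamma^{3/2}-\gamma^2. \tag{3}$$
Their proof shows that (3) is attained. Hence no guarantee for $\tilde z$, over any class that contains the linear curves, can be better. To improve on (3), one has to change the price.

Their worst case illustrates what a change can do. Let $y(z)=1-z$, and let $\tilde y-y$ equal $-0.04$ below $0.72$ and $+0.04$ from there on. Then $\tilde z=0.72$ solves (2) and earns 80.6% of optimal profit. The prediction itself carries a warning: at $\tilde z$ it has only a third of the market buying, whereas an optimal price for concave demand always serves at least half. Multiplying the markup by twice the predicted share gives $0.48$, which earns 99.8%. We will show that this correction is optimal in the worst case.

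Related questions arise in robust pricing. The idea of lowering a price to guard against model error appears in Bergemann and Schlag (2011). Besbes et al. (2025) and Feng (2026) study additive regret under shifts in a bounded valuation distribution, and Chan et al. (2026) bound the revenue ratio of the plug-in price under uniform error. Cohen et al. (2021) and Weber (2025) give profit ratios under other kinds of partial knowledge. Closest to us, after Bertsimas and Kallus (2016, 2023), are Guo et al. (2021). For one buyer with a monotone hazard rate whose distribution is known up to a given Kolmogorov error $\gamma$, they obtain a ratio $1-O(\gamma)$, with a lower bound that matches up to constant and logarithmic factors. To our knowledge, none of these works determines the optimal ratio in our setting, or its leading constant.

In this paper, we first set out the model and define the guarantee of a pricing rule (Section 2). We then prove our main result, which improves (3) while dropping both linearity and the restriction to one product (Section 3). Next we show that its bounds are exactly optimal, and we quantify what more can be gained with few products (Section 4). Finally, we treat exponential, logit, and other $\rho$-concave curves (Section 5).

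## 2. Confounding Error and the Guarantee of a Rule

Let $y_0=y(0)$ be the vector of market sizes. Throughout, its entries are positive, the maximum in (1) is attained and positive, and inequalities between vectors are componentwise.

ASSUMPTION 1 **(Bounded Confounding).** *For some $\gamma\in[0,1)$, $|\tilde y(z)-y(z)|\le\gamma y_0$ for all $z\in\mathcal Z$.*

For $d=1$ this is the condition behind (3).[1] No continuity or shape is required of $\tilde y$, so it may also be a fitted curve, with estimation error counted in $\gamma$.

ASSUMPTION 2 **(Concavity Along Rays).** *For all $z\in\mathcal Z$ and $t\in[0,1]$,*
$$z^\top y(tz)\ \ge\ (1-t)\,z^\top y_0+t\,z^\top y(z).$$

This holds whenever each $y_i$ is concave. In particular, it holds for every linear system $y(z)=y_0-Bz$, whatever the signs of the cross-price effects. It does not require $R$ to be concave.

DEFINITION 1. A *rule* maps $\tilde y$ to a possibly random price $\hat z$. Its *guarantee* on a class $\mathcal C$ at level $\gamma$ is the infimum of $\mathbb E[R(\hat z)]/R^\star$ over all $y\in\mathcal C$ and all $\tilde y$ satisfying Assumption 1. The supremum of the guarantee over all rules is $V(\mathcal C,\gamma)$. A rule is *faithful* on $\mathcal C$ if its guarantee at level $0$ is $1$.

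Thus $V$ is what a seller who knows $\gamma$ can secure.[2] A faithful rule gives up nothing when the data happen to be unconfounded. The predictive approach is faithful, as is any rule that ignores $\gamma$ and has a guarantee tending to $1$ as $\gamma\to0$.

We write $\mathcal C_d$ for the continuous demand systems in which $R$ and every $y_i$ are concave, and $\mathcal L_d$ for the linear members of $\mathcal C_d$. We also abbreviate
$$\kappa=\frac{1-\gamma}{1+\gamma},\qquad \delta=\frac{2\gamma}{1-\gamma}=\frac1\kappa-1 .$$

## 3. The Power of Corrected Predictive Prices

Given any solution $\tilde z$ of (2),[3] define the *capped* and *shaded* prices
$$z^{\rm cap}=\min\left\{1,\ \frac{2\,\tilde z^\top\tilde y(\tilde z)}{\tilde z^\top\tilde y(0)}\right\}\tilde z,\qquad\qquad z^{\rm sh}=\frac{\tilde z}{1+\gamma}.$$
The capped price is the correction used in the introduction. It depends on $\tilde y$ alone.

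THEOREM 1. *Suppose Assumptions 1 and 2 hold.*

*a. If $\gamma\le1/3$, then*
$$\frac{R(z^{\rm cap})}{R^\star}\ \ge\ \begin{cases}(1-3\gamma)/(1+\gamma), & d=1,\\ (1-\gamma)(1-3\gamma), & d\ge2.\end{cases}$$

*b. For every $d$ and every $\gamma<1$,*
$$\frac{R(z^{\rm sh})}{R^\star}\ \ge\ \left(\frac{1-\gamma}{1+\gamma}\right)^2 .$$

All proofs are in Section EC.1. Each of these bounds exceeds (3) whenever $\gamma>0$. The bound (3) is vacuous from $\gamma\approx0.17$ on, while part a is positive for $\gamma<1/3$ and part b for all $\gamma<1$. Table 1 compares them, together with a bound from Section 4.2.

**Table 1 Guaranteed Fraction of Optimal Profit**

| Price | Products | Uses $\gamma$ | $\gamma=0.05$ | $0.10$ | $0.15$ | $0.20$ |
|---|---|---|---|---|---|---|
| Predictive, bound (3) | one | no | 0.753 | 0.464 | 0.145 | none |
| Capped | one | no | 0.810 | 0.636 | 0.478 | 0.333 |
| Capped | any | no | 0.808 | 0.630 | 0.468 | 0.320 |
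| Shaded | any | yes | 0.819 | 0.669 | 0.546 | 0.444 |
| Theorem 4b | one | yes | 0.903 | 0.810 | 0.723 | 0.640 |

Like the linear curve in (3), a concave demand curve is negative at high enough prices. Theorem 1 does not rely on this. Its proof only scales markups down, so it holds on any price set closed under $z\mapsto tz$ for $t\in[0,1]$, such as the region where a concave system is nonnegative.

The same argument extends (3) itself.[4]

THEOREM 2. *Under Assumptions 1 and 2, the bound (3) holds for every $d$.*

So the single linear product is already the worst case for the uncorrected price.

## 4. The Limits of Any Pricing Rule

### 4.1. Optimality of the Two Corrections

Both corrections use very little of the predicted curve. The next result shows that using all of it, and randomizing, cannot improve Theorem 1.

THEOREM 3. *a. Let $0<\gamma\le1/3$. A rule that is faithful on $\mathcal C_d$ has guarantee on $\mathcal C_d$ at most $(1-3\gamma)/(1+\gamma)$ if $d=1$, and at most $(1-\gamma)(1-3\gamma)$ if $d\ge2$.*

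*b. For every $d$ and every $\gamma<1$,*
$$V(\mathcal C_d,\gamma)\ \le\ V(\mathcal L_d,\gamma)\ \le\ \left(\kappa+\frac{1-\kappa}{d}\right)^2 .$$

Part a matches Theorem 1a for each $d$. It shows that the term $4\gamma$ in (3) is unavoidable for a faithful rule on concave demand, whereas the term $4\gamma^{3/2}$ can be removed. The bound in part b decreases to $\kappa^2$ as $d$ grows. Hence Theorem 1b is the best guarantee that is uniform in $d$, even if demand is known to be linear.

### 4.2. A Fixed Number of Products

A seller with few products who knows $\gamma$ can gain at first order, by hedging among the demand systems that are compatible with the data.

THEOREM 4. *Let $0<\gamma<1$.*

*a. $V(\mathcal L_1,\gamma)=1-\gamma^2$. If $d\ge2/(1-\gamma)$, then $V(\mathcal L_d,\gamma)=\big(\kappa+(1-\kappa)/d\big)^2$.*

*b. For every $d$,*
$$V(\mathcal C_d,\gamma)\ \ge\ \left(1+\frac{d}{d+1}\,\delta\right)^{-2}.$$
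*Moreover, for fixed $d$ and $\gamma\to0$,*
$$V(\mathcal C_d,\gamma)=1-\frac{4d}{d+1}\,\gamma+O(\gamma^{4/3}).$$

For one product, part b gives $(1-\gamma)^2$. This halves the leading loss in (3), and no rule can reduce that coefficient further on concave demand.

The rules behind part a use the fact that a uniform error bound on an unbounded price range identifies the slopes of a linear system. Once the slope is known, the case $d=1$ is an elementary instance of the interval problem studied by Weber (2025), and we include it for contrast. For linear demand, the unavoidable loss is quadratic in $\gamma$ with one product but, by Theorem 3b, of order $\gamma$ with two or more.

## 5. Log-Concave and Other Nonnegative Demand Curves

Exponential and logit demand are not concave, and for them the predictive price has no positive guarantee. If $y(z)=e^{-z}$ and $\tilde y=y+\gamma\,\mathbb I[z\le L]$, then $\tilde z=L$ for large $L$, and its profit tends to zero. Guo et al. (2021, Counterexample 1) make the same observation. Other rules do well, and we can find their best possible loss.

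Let $d=1$ and $\rho\in(-1,1]$. Let $\mathcal D_\rho$ consist of the nonnegative, non-increasing, upper semicontinuous curves for which $(y^\rho-1)/\rho$ is concave on $\{y>0\}$, reading $\log y$ when $\rho=0$. This is the standard notion of $\rho$-concave demand (see Anderson and Renault 2003). Put $q=(1+\rho)^{-1/\rho}$, with $q=1/e$ when $\rho=0$.

THEOREM 5. *Fix $\rho\in(-1,1]$.*

*a. If $\delta<q$, then $V(\mathcal D_\rho,\gamma)\ge1-\delta/(2q-\delta)$. As $\gamma\to0$,*
$$V(\mathcal D_\rho,\gamma)=1-\gamma/q+O(\gamma^{4/3}).$$

*b. There is a single rule, not depending on $\gamma$, whose guarantee on $\mathcal D_\rho$ is at least*
$$1-\frac{2\gamma}{q(1-2\gamma)}$$
*at every level $\gamma<1/2$ for which this number is positive. Every faithful rule has guarantee at most $1-2\gamma/q+O(\gamma^{4/3})$.*

To first order, not knowing $\gamma$ doubles the loss. For $\rho=0$, the theorem sharpens the single-buyer ratio $1-O(\gamma)$ of Guo et al. (2021, Theorem 3.6) to $1-e\gamma+O(\gamma^{4/3})$. It also removes their requirement that $\gamma$ be given, at the cost of replacing $e$ by $2e$. The curves in our lower bound become survival functions after division by their common value at zero, so both constants are sharp for posted prices in their model as well.

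## 6. Conclusions

We asked how much profit can be secured from a confounded prediction of demand. For concave demand, rescaling the predictive markups gives an exact answer in two senses. Capping is optimal among faithful rules for each number of products, and shading is optimal among all rules when the number of products is unrestricted. For concave demand with known $\gamma$ and fixed $d$, and for the classes $\mathcal D_\rho$, we determined the optimal guarantee only up to $O(\gamma^{4/3})$. The rules that achieve it are obtained from Helly's theorem rather than in closed form. Exact values and simple rules for those cases remain to be found.

## Endnotes

1. Bertsimas and Kallus exclude the zero markup. In their setting one may put $\tilde y(0)=\limsup_{z\downarrow0}\tilde y(z)$, which preserves Assumption 1.

2. Our impossibility results also apply to rules that see the whole law of $(Z,Y)$. Let $Z$ have a fixed positive density, and set $Y(z)=y(z)$ for $z\ne Z$ and $Y(Z)=\tilde y(Z)$. Then $\mathbb E[Y(z)]=y(z)$, while the observed law depends only on $\tilde y$.

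3. As in (3), we assume that a solution exists. By (EC.2) below, $\sup\tilde R\le4R^\star$ in any case. If $\tilde z$ attains only a fraction $\theta$ of this supremum, the proof of Theorem 1 gives its bounds multiplied by $\theta$.

4. In the journal version (Bertsimas and Kallus 2023), the linear case is the first part of a longer Theorem 2, whose remainder we were unable to consult. We therefore claim no priority for the case $d=1$ of our Theorem 2.

## EC.1. Omitted Proofs

We write $u(z)=z^\top y_0$ and $S=\sum_i z_i$, and $\mathbf e_k$ denotes the $k$th unit vector. Assumption 2 says that
$$R(tz)\ \ge\ t(1-t)\,u(z)+t^2R(z),\qquad t\in[0,1]. \tag{EC.1}$$
The left side is at most $R^\star$. Taking $t=1/2$, and separately taking $z=z^\star$, dividing by $1-t$ and letting $t\uparrow1$, gives
$$u(z)\le4R^\star-R(z),\qquad u(z^\star)\le2R^\star. \tag{EC.2}$$

LEMMA EC.1. *Let $y$ satisfy Assumption 2.*

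*i. If $\tilde y\ge y-\gamma y_0$ with $\gamma\in[0,1]$, then $\tilde R((1-\gamma)z)\ge(1-\gamma)^2R(z)$.*

*ii. If $\tilde y\le y+\gamma y_0$ with any $\gamma\ge0$, then for $t\in[0,1]$,*
$$R(tz)\ \ge\ t^2\tilde R(z)+t\big(1-(1+\gamma)t\big)u(z).$$
*In particular, $R(z/(1+\gamma))\ge\tilde R(z)/(1+\gamma)^2$.*

*Proof* For i, (EC.1) gives $\tilde R(tz)\ge R(tz)-\gamma t\,u(z)\ge t(1-t-\gamma)u(z)+t^2R(z)$. Take $t=1-\gamma$. For ii, substitute $R(z)\ge\tilde R(z)-\gamma u(z)$ in (EC.1). □

*Proof of Theorem 1* Lemma EC.1i at $z^\star$ gives
$$\tilde R(\tilde z)\ \ge\ (1-\gamma)^2R^\star>0. \tag{EC.3}$$
Part b follows from (EC.3) and the last claim of Lemma EC.1ii.

For part a, rescale demand so that $\tilde R(\tilde z)=1$. Write $z^{\rm cap}=t\tilde z$ and $w=t\,u(\tilde z)=u(z^{\rm cap})$. Assumption 1 at $z=0$ gives
$$(1-\gamma)u(\tilde z)\le\tilde z^\top\tilde y(0)\le(1+\gamma)u(\tilde z).$$
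Since $t\,\tilde z^\top\tilde y(0)\le2$, with equality when $t<1$, we always have $w\le2/(1-\gamma)$, and we have $w\ge2/(1+\gamma)$ when $t<1$.

Let $\psi(s)=s^2+w(1-(1+\gamma)s)$. Lemma EC.1ii says that $R(z^{\rm cap})\ge\psi(t)$. If $t<1$, then $\psi'(s)\le2s-2\le0$ on $[0,1]$. So in either case $\psi(t)\ge\psi(1)$, that is,
$$R(z^{\rm cap})\ \ge\ 1-\gamma w\ \ge\ \frac{1-3\gamma}{1-\gamma}\ \ge\ 0. \tag{EC.4}$$
By (EC.3), $R^\star\le(1-\gamma)^{-2}$, and the bound $(1-\gamma)(1-3\gamma)$ follows.

Now let $d=1$. If $z^\star\le z^{\rm cap}$, then
$$R^\star\le\tilde R(z^\star)+\gamma u(z^\star)\le1+\gamma w\le\frac{1+\gamma}{1-\gamma},$$
and (EC.4) gives the claim.

If $z^\star>z^{\rm cap}$, then $y(z^\star)\ge y_0/2$ by (EC.2), and so $y(z^{\rm cap})\ge y_0/2$ by Assumption 2. This means $w\le2R(z^{\rm cap})$, so (EC.4) yields $R(z^{\rm cap})\ge1/(1+2\gamma)$. The profit ratio is therefore at least $(1-\gamma)^2/(1+2\gamma)$. This suffices, because
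$$(1-\gamma)^2(1+\gamma)-(1-3\gamma)(1+2\gamma)=5\gamma^2+\gamma^3\ge0.\qquad\square$$

*Proof of Theorem 2* Rescale so that $R^\star=1$ and write $R(\tilde z)=1-s^2$. We may assume $s>0$. Taking $t=1/(1+s)$ in (EC.1) and using $R(t\tilde z)\le1$ gives $u(\tilde z)\le2(1+s)$. By (EC.3),
$$1-s^2\ \ge\ \tilde R(\tilde z)-\gamma u(\tilde z)\ \ge\ (1-\gamma)^2-2\gamma(1+s).$$
This rearranges to $(s-\gamma)^2\le4\gamma$. Hence $s^2\le(2\sqrt\gamma+\gamma)^2$, which is (3). □

*Proof of Theorem 3* For part a, let $\eta=\gamma/(1-\gamma)$, so that $\eta=\gamma(1+\eta)$ and $\eta\le1/2$. In both constructions $\tilde y$ itself lies in $\mathcal C_d$, so a faithful rule must maximize $\tilde R$ with probability one.

For $d=1$, take $h\in(0,1/2)$ and
$$\tilde y(z)=1-z-\tfrac{2\eta}{h}\left(z-\tfrac12\right)_+,\qquad y(z)=1+\eta-z-\tfrac{2\eta}{h}\left(z-\tfrac12+h\right)_+ .$$
Both curves are concave and decreasing, so they lie in $\mathcal C_1$. Also $|\tilde y-y|\le\eta=\gamma y_0$. The unique maximizer of $\tilde R$ is $1/2$, and $R(1/2)=(1-2\eta)/4$. On the other hand, $R^\star\ge R(1/2-h)$, which tends to $(1+2\eta)/4$ as $h\downarrow0$. The guarantee is thus at most $(1-2\eta)/(1+2\eta)=(1-3\gamma)/(1+\gamma)$.

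For $d\ge2$, take $\theta\in(0,1)$ and
$$\tilde y_1=1-S-4\eta\left(z_1-\tfrac12\right)_+,\qquad y_1=1+\eta-S-4\eta z_1,$$
$$\tilde y_i=\theta-S,\qquad y_i=\theta(1+\eta)-S\qquad(i\ge2).$$
Then $y\in\mathcal L_d$, and $\tilde y\in\mathcal C_d$ because $z_1(z_1-\frac12)_+$ is convex. Assumption 1 holds, since $y_1-\tilde y_1=\eta(1-4\min\{z_1,\frac12\})$ and $y_i-\tilde y_i=\theta\eta$ for $i\ge2$.

We have $\tilde R\le S-S^2-(1-\theta)(S-z_1)$ and $\tilde R(\mathbf e_1/2)=1/4$, so the rule must choose $\mathbf e_1/2$. That price earns $(1-2\eta)/4$, whereas optimizing $z_2$ alone earns $\theta^2(1+\eta)^2/4$. Letting $\theta\uparrow1$ bounds the guarantee by $(1-2\eta)/(1+\eta)^2=(1-\gamma)(1-3\gamma)$.

For part b, let
$$\tilde y_i=1+\gamma-S,\qquad y^{(j)}_i=1+\delta\,\mathbb I[i=j]-S\qquad(j=1,\dots,d).$$
Each $y^{(j)}$ lies in $\mathcal L_d$ and satisfies Assumption 1, because $\delta-\gamma=\gamma(1+\delta)$. Its optimal profit is $(1+\delta)^2/4$. At any price, the average of the $d$ profits is $(1+\delta/d)S-S^2\le(1+\delta/d)^2/4$. So any random price earns at most this much in expectation under some $j$. Finally, $(1+\delta/d)/(1+\delta)=\kappa+(1-\kappa)/d$. □

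For the remaining proofs, call $y$ *compatible* if it satisfies Assumption 1 with the given $\tilde y$. Two compatible systems $y,y'$ obey $(1-\gamma)y_0'\le\tilde y(0)\le(1+\gamma)y_0$, and likewise with their roles exchanged. Therefore
$$|y-y'|\ \le\ \gamma(y_0+y_0')\ \le\ \delta\min\{y_0,y_0'\}. \tag{EC.5}$$

We use two classical results. Helly's theorem says that a family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ of them do. The minimax theorem (Sion 1958) says that $\max\min=\min\max$ for a continuous concave-convex function on a product of compact convex sets.

LEMMA EC.2. *Let $\mathcal F\subseteq\mathcal C_d$ and $v\in(0,1]$. Suppose that for all $y^{(0)},\dots,y^{(d)}\in\mathcal F$ and every probability vector $\mu$, some $z$ satisfies $\sum_j\mu_jR_j(z)\ge v\sum_j\mu_jR_j^\star$. Then a single $z$ satisfies $R(z)\ge vR^\star$ for all $y\in\mathcal F$.*

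*Proof* The sets $\{R\ge vR^\star\}$ are closed and convex, and they are bounded by (EC.2). Fix $d+1$ systems. Each $z$ supplied by the hypothesis has $R_j(z)>0$ for some $j$, so by (EC.2) all of them lie in one compact box. Apply the minimax theorem to $\sum_j\mu_j(R_j(z)-vR_j^\star)$ on this box. It yields a point in all $d+1$ sets, and Helly's theorem finishes the proof. □

*Proof of Theorem 4* We begin with part a. By (EC.5), compatible linear systems differ by a bounded function on $\mathcal Z$, so they share the same matrix $B$.

For $d=1$, the profit ratio at $z$ is $1-(1-2Bz/y_0)^2$. The price $\tilde y(0)/(2B)$ therefore earns at least $1-\gamma^2$. Conversely, take $\tilde y=1-z$ and $y^\pm=1/(1\pm\gamma)-z$, with weights $(1\mp\gamma)/2$. The weighted relative loss at $z$ is $\gamma^2+(1-\gamma^2)(1-2z)^2\ge\gamma^2$, so no rule does better.

Now let $d\ge2/(1-\gamma)=2+\delta$. In view of Theorem 3b, we need only verify the hypothesis of Lemma EC.2 for the compatible linear systems. Their intercepts satisfy $a_i\in[\ell_i,(1+\delta)\ell_i]$, where $\ell_i=\tilde y_i(0)/(1+\gamma)$. Let $A$ be a random compatible intercept with law $\mu$ and mean $\bar a$. Then $\sum_j\mu_jR_j=R_{\bar a}$, the profit under intercept $\bar a$. Its maximum is attained, because membership in $\mathcal L_d$ forces $z^\top Bz>0$ on $\mathcal Z\setminus\{0\}$.

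If $a\le\lambda\bar a$, then $R_a(z)\le\lambda^2R_{\bar a}(z/\lambda)$. Hence
$$\mathbb E[R_A^\star]\ \le\ R_{\bar a}^\star\ \mathbb E\big[\max_iW_i^2\big],\qquad W_i=A_i/\bar a_i. \tag{EC.6}$$
Define
$$f(p)=\frac{(1+\delta)^2p}{(1+\delta p)^2},\qquad\text{so that}\qquad f'(p)=\frac{(1+\delta)^2(1-\delta p)}{(1+\delta p)^3}.$$
The derivative decreases on $[0,1/\delta]$ and is negative afterwards. It follows that
$$\tau:=f'(1/d)\ \ge\ f'\!\left(\frac1{2+\delta}\right)=\frac{(2+\delta)^2}{4(1+\delta)}\ \ge\ 1,$$
and that $f(p)-\tau p$ attains its maximum over $p\ge0$ at $p=1/d$. This maximum is nonnegative, since $f(0)=0$.

Write $\bar a_i=(1+\delta p_i)\ell_i$ with $p_i\in[0,1]$. The function $a\mapsto((a/\bar a_i)^2-\tau)_+$ is convex, and it vanishes at $\ell_i$ because $\tau\ge1$. Bounding it by its chord on $[\ell_i,(1+\delta)\ell_i]$ gives
$$\mathbb E\big[(W_i^2-\tau)_+\big]\le\big(f(p_i)-\tau p_i\big)_+\le f(1/d)-\tau/d .$$
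Consequently,
$$\mathbb E\big[\max_iW_i^2\big]\le\tau+\sum_i\mathbb E\big[(W_i^2-\tau)_+\big]\le d\,f(1/d)=\left(\frac{1+\delta}{1+\delta/d}\right)^2 .$$
With (EC.6) and Lemma EC.2, this proves part a.

Next we prove the lower bound in part b. Take compatible $y^{(0)},\dots,y^{(d)}\in\mathcal C_d$ and weights $\mu$. The mixture $\bar y=\sum_j\mu_jy^{(j)}$ satisfies Assumption 2; call its profit $\bar R$. By (EC.5),
$$y^{(j)}-\bar y\ \le\ \delta\sum_{i\ne j}\mu_i\min\{y_0^{(i)},y_0^{(j)}\}\ \le\ \delta\sum_{i\ne j}\mu_i\big((1-\mu_j)y_0^{(i)}+\mu_jy_0^{(j)}\big)=\delta(1-\mu_j)\,\bar y_0 .$$
Apply Lemma EC.1ii with $\bar y$ as the true system and $y^{(j)}$ as the prediction. It produces a price $z_j$ with $R_j^\star\le(1+\delta(1-\mu_j))^2\bar R(z_j)$. Thus
$$\sum_j\mu_jR_j^\star\ \le\ \Big(1+2\delta\sum_j\mu_j(1-\mu_j)+\delta^2\sum_j\mu_j(1-\mu_j)^2\Big)\max_j\bar R(z_j).$$

Let $n=d+1\ge2$. The first sum in parentheses is at most $1-1/n$. The cubic $p(1-p)^2$ minus its tangent line at $1/n$ equals $(p-1/n)^2(p-2+2/n)$, which is nonpositive on $[0,1]$. So the second sum is at most $(1-1/n)^2$. The factor in parentheses is therefore at most $(1+\delta d/(d+1))^2$, and Lemma EC.2 gives the stated bound. That bound equals $1-4d\gamma/(d+1)+O(\gamma^2)$.

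It remains to bound $V(\mathcal C_d,\gamma)$ from above. Let $h=\gamma^{2/3}$ and $\varepsilon=2\gamma/(1+\gamma/h)=2\gamma+O(\gamma^{4/3})$. Define
$$\beta_k=\frac{z_k-1/2}{h}\quad(1\le k\le d),\qquad\beta_0=1-\sum_{k=1}^d\beta_k,\qquad M=\min_{0\le k\le d}\beta_k,$$
and, for $j=0,\dots,d$,
$$\Phi_j=\min\{\beta_j,1+M\},\qquad y_i^{(j)}=1-z_i+\varepsilon\Phi_j,\qquad\tilde y_i=1-z_i+\varepsilon\left(M+\tfrac12\right).$$
Since $M\le\Phi_j\le M+1$, the errors are at most $\varepsilon/2$. Since $M(0)=-1/(2h)$, the market sizes are at least $1-\varepsilon/(2h)=\varepsilon/(2\gamma)$. So every $y^{(j)}$ is compatible.

Each $y_i^{(j)}$ is concave. The profit $R_j=\sum_iz_i(1-z_i)+\varepsilon S\Phi_j$ is a minimum of quadratics with Hessians $-2I+\varepsilon(\mathbf 1b^\top+b\mathbf 1^\top)$, where $\|b\|_2\le\sqrt d/h$. It is therefore concave once $\varepsilon d\le h$. It attains its maximum because $\Phi_j\le2$. Thus $y^{(j)}\in\mathcal C_d$ for small $\gamma$.

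At the point where $\beta_j=1$ and the other $\beta_k$ vanish, $\Phi_j=1$ and $S\ge d/2$. This gives $R_j^\star\ge d/4-h^2+\varepsilon d/2$. Everywhere, $\sum_j\Phi_j\le\sum_j\beta_j=1$, so the average of the $R_j$ is at most $\frac d4(1+\frac{\varepsilon}{d+1})^2$. Hence
$$V(\mathcal C_d,\gamma)\ \le\ \frac{(1+\varepsilon/(d+1))^2}{1+2\varepsilon-4h^2/d}=1-\frac{4d}{d+1}\gamma+O(\gamma^{4/3}).\qquad\square$$

*Proof of Theorem 5* Let $g(s)=(1-\rho s)_+^{1/\rho}$ for $s\ge0$, with $g(s)=e^{-s}$ when $\rho=0$. Where $g$ is positive, $g'=-g/(1-\rho s)$. So $s\,g(s)$ has the unique maximizer $z^\circ=1/(1+\rho)$, with $g(z^\circ)=q$ and $g'(z^\circ)=-q/z^\circ$. On $\{y>0\}$, any $y\in\mathcal D_\rho$ equals $y_0\,g(\phi(z))$ for a convex non-decreasing $\phi$ with $\phi(0)=0$. We need three facts.

First, $y(z^\star)\ge qy_0$. This is known (see Cole and Roughgarden 2014 for $\rho\le0$), and we recall the argument. With $s=\phi(z^\star)$, convexity gives $R^\star\ge R(tz^\star)\ge z^\star y_0\,t\,g(ts)$ for $t\le1$, with equality at $t=1$. So the derivative of $t\,g(ts)$ at $t=1$ is nonnegative. This means $s\le z^\circ$, and hence $g(s)\ge q$.

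Second, $1/R$ is a convex function of $1/z$, with values in $(0,\infty]$. Indeed, $1/g$ is increasing and convex because $\rho>-1$. Hence $1/y$ is convex, and so is its perspective $w\mapsto w/y(1/w)$.

Third, $\{R\ge vR^\star\}$ is a compact interval for $v\in(0,1]$. It is an interval by the second fact, and closed by upper semicontinuity. As $y$ is not constant, either it vanishes eventually or $\phi$ grows at least linearly. In both cases $R(z)\to0$ as $z\to\infty$, so the interval is bounded.

Now take $y^{(1)},y^{(2)}\in\mathcal D_\rho$ with optimal prices $z_1,z_2$. Suppose that, for some $\theta\in(0,1]$,
$$|y^{(1)}-y^{(2)}|\ \le\ (1-\theta)\,q\min\{y_0^{(1)},y_0^{(2)}\}. \tag{EC.7}$$
By the first fact, $y^{(1)}(z_2)\ge\theta y^{(2)}(z_2)$ and $y^{(2)}(z_1)\ge\theta y^{(1)}(z_1)$. Set $A_1=R_1^\star/R_1(z_2)\ge1$ and $A_2=R_2^\star/R_2(z_1)\ge1$. The prices cancel in the product, leaving
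$$A_1A_2=\frac{y^{(1)}(z_1)}{y^{(2)}(z_1)}\cdot\frac{y^{(2)}(z_2)}{y^{(1)}(z_2)}\ \le\ \theta^{-2}. \tag{EC.8}$$

Consider part a. By (EC.5), any two compatible curves satisfy (EC.7) with $\theta=1-\delta/q$. If $A_1=A_2=1$, they share an optimal price. Otherwise let $s=(A_2-1)/(A_1+A_2-2)$ and $1/z=(1-s)/z_1+s/z_2$. The second fact gives, for $j=1,2$,
$$\frac{R_j^\star}{R_j(z)}\ \le\ \frac{A_1A_2-1}{A_1+A_2-2}\ \le\ \frac{1+\sqrt{A_1A_2}}{2}\ \le\ \frac{1+\theta}{2\theta},$$
where the middle step uses $A_1+A_2\ge2\sqrt{A_1A_2}$. So, with $v=2\theta/(1+\theta)=1-\delta/(2q-\delta)$, the intervals $\{R\ge vR^\star\}$ of compatible curves meet pairwise. By Helly's theorem they have a common point, which the rule selects. Note that $v=1-\gamma/q+O(\gamma^2)$.

For part b we intersect intervals across error levels, in the spirit of Lepskii (1990). Given $\tilde y$, put
$$\gamma_y=\frac{\sup|\tilde y-y|}{y_0},\qquad\sigma_y=\frac{\gamma_y}{q(1-2\gamma_y)}.$$
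To each $y\in\mathcal D_\rho$ with $\gamma_y<1/2$ and $\sigma_y<1/2$, attach the interval $K_y=\{R\ge(1-2\sigma_y)R^\star\}$. For two such curves, $(1-\gamma_1)y_0^{(1)}\le(1+\gamma_2)y_0^{(2)}$, and so
$$|y^{(1)}-y^{(2)}|\ \le\ \gamma_1y_0^{(1)}+\gamma_2y_0^{(2)}\ \le\ \frac{\gamma_1+\gamma_2}{1-\gamma_1}\,y_0^{(2)}\ \le\ q(\sigma_1+\sigma_2)\,y_0^{(2)}.$$
For the last step, let $\Gamma=\max\{\gamma_1,\gamma_2\}$. The fraction exceeds $\gamma_1+\gamma_2$ by at most $2\Gamma^2/(1-2\Gamma)$, while $q(\sigma_1+\sigma_2)$ exceeds it by at least that much.

By symmetry, (EC.7) holds with $\theta=1-\sigma_1-\sigma_2$. Then (EC.8) gives
$$\frac1{A_1A_2}\ \ge\ \theta^2\ \ge\ (1-2\sigma_1)(1-2\sigma_2).$$
So $1/A_1\ge1-2\sigma_1$ or $1/A_2\ge1-2\sigma_2$, which means that $z_2$ or $z_1$ lies in both intervals. By Helly's theorem all the $K_y$ have a common point. The rule selects it, or any price if there are no such curves. This rule does not involve $\gamma$, and it has the stated guarantee because the true curve has $\gamma_y\le\gamma$.

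Finally, one construction gives both upper bounds. Let $\omega$ be the odd function equal to $s$ on $[0,1]$, to $2-s$ on $[1,2]$, and to $0$ beyond. Let $k(s)=2(|s|-1)_++(|s|-2)_+$. Comparing the jumps in slope shows that $k$ and $k\pm\omega$ are convex, and their slopes are at least $-3$. Put $h=\gamma^{2/3}$ and $s=1+(z-z^\circ)/h$. For $0<\varepsilon\le z^\circ\gamma/q$, define
$$\tilde y(z)=g\big(z+\varepsilon k(s)\big),\qquad y^\pm(z)=g\big(z+\varepsilon k(s)\pm\varepsilon\omega(s)\big).$$
For small $\gamma$ the arguments of $g$ are nonnegative, increasing, and convex in $z$, so all three curves lie in $\mathcal D_\rho$. They share the market size $1-O(\varepsilon/h)=1-O(\gamma^{1/3})$.

The curves differ only where $|s|\le2$, and there all arguments are within $O(h)$ of $z^\circ$. Hence $|y^\pm-\tilde y|\le\varepsilon(q/z^\circ)(1+O(h))$. The implied constants depend only on $\rho$. So Assumption 1 holds for both $y^\pm$ if we take $\varepsilon=(z^\circ\gamma/q)(1-C\gamma^{1/3})$, with $C$ large and $\gamma$ small.

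Let $R^\circ=z^\circ q$. Taylor expansion at $s=1$ and $s=-1$, where $k=0$, gives
$$R^\pm(z^\circ)=R^\circ\left(1\mp\frac\gamma q\right)+O(\gamma^{4/3}),\qquad R^+(z^\circ-2h)=R^\circ\left(1+\frac\gamma q\right)+O(\gamma^{4/3}).$$
The second expansion uses that $z\,g(z)$ has zero derivative at $z^\circ$. Thus both optimal profits are at least $R^\circ(1+\gamma/q)-O(\gamma^{4/3})$.

At every price the first-order terms in $\pm\varepsilon\omega$ cancel, so
$$\tfrac12\big(R^+(z)+R^-(z)\big)\ \le\ \tilde R(z)+O(\varepsilon^2)\ \le\ R^\circ+O(\gamma^2).$$
Therefore every rule has guarantee at most $1-\gamma/q+O(\gamma^{4/3})$, which completes part a.

Since $\tilde R(z)\le z\,g(z)$ with equality at $z^\circ$, a faithful rule must choose $z^\circ$. Under $y^+$ its profit ratio is at most $1-2\gamma/q+O(\gamma^{4/3})$, which completes part b. □
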